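\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\De}{\mathrm{De}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\Dr}{\mathrm{Dr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\indep}{\perp\!\!\!\perp}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Structural Representation Theorem for Causal Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which value functions a causal graph permits. We prove that a function obeys Vassend's \emph{value Causal Markov Condition} (v-CMC) on a DAG if and only if it gives the expected utility of optimal interventions in a structural causal model on that DAG with local rewards. The theorem allows arbitrary hidden common causes. It identifies optimization as the operation that stands to $v$-separation as conditioning stands to $d$-separation. We then consider agents whose interventions are perfect. For every DAG, pattern of hidden confounding, set of reward variables, and family of interventions, we show that the attainable value functions form a polyhedral cone, described by an explicit linear program. For the value of control with rewards on all variables, the equations of this cone are exactly those of the v-CMC. On unconfounded polytrees the only further constraint is monotonicity. In general there are inequalities that follow from neither condition, and deciding whether a linear inequality is valid is NP-complete.
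\end{abstract}

\section{Introduction}

The Causal Markov Condition for probability rests on a theorem. Acyclic structural equations with independent errors generate a distribution that obeys the condition \citep{PV91}, and every distribution that obeys it can be generated in this way \citep{DS93}. The first half explains why the condition should hold. The second shows that the graph demands nothing more.

\citet{V26} has proposed a counterpart for value, the v-CMC, in which the roles of causes and effects are exchanged. No comparable theorem stands behind it. Vassend derives the condition from premises that already assert value independencies, and leaves its scope open. His proof that $v$-separation is complete uses the logarithm of a probability distribution, with no decision problem attached. And his criterion for the compatibility of a graph with a value function is only a necessary condition. Thus two basic questions remain. Do causal mechanisms give rise to the v-CMC? What else do they require of value?

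An example suggests where to look. One boiler heats two rooms. If the boiler's setting is out of your hands, then the value of being able to fix the temperature of one room does not depend on whether you can fix the temperature of the other. If you also control the boiler, the two abilities become substitutes: once one room is taken care of, the boiler can be tuned to the other. So \emph{choosing} a common cause makes its effects value dependent, just as \emph{observing} a common effect makes its causes probabilistically dependent.

We therefore take the value of a partial outcome to be the expected utility of the best way of bringing it about. On this basis we (i) prove that the functions so obtained are exactly those that obey the v-CMC; (ii) show that $v$-separation is complete for the value of control, and that the v-CMC accounts for all the equations this value satisfies; and (iii) give a necessary and sufficient compatibility criterion for perfect interventions under any pattern of hidden confounding. Finally, we apply these results to sequential control, to polytrees, and to automated reasoning about optimal interventions.

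\subsection{Related work}

Graphical representations of utility independence are studied by \citet{BG95} and \citet{BE10}. Their graphs describe preferences. The causal reading, the v-CMC, and $v$-separation are due to \citet{V26}. Our interpretation of his probability--value duality is a graphical relative of the duality between estimation and control \citep{K60,T08}. The block decomposition below is the value analogue of the c-component factorization of \citet{TP02}.

The closest work on optimal interventions asks which of them are worth considering. \citet{E21} determine when control of a single variable can have positive value. \citet{LB18,LB19} derive order relations among the optimal values of intervention sets and characterize the sets that can be optimal for one reward. Their results have been extended to several objectives \citep{B25,EGK26} and to Markov equivalence classes, transport, and counterfactual actions \citep{PL26}. For a known diagram and an additive utility, we characterize the whole vector of optimal values. This includes constraints on three or more interventions that no pairwise comparison reveals.

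On the probability side, compatibility with a hidden-variable graph is governed by polynomial constraints. It can be approached through an infinite hierarchy of linear programs \citep{NW20}, and sharp bounds reduce to one linear program in special cases \citep{Be26}. Even the closed cone of entropy functions of four variables is not polyhedral \citep{M07}. For value, one finite linear program always suffices. In form it resembles the revealed-preference inequalities of \citet{A67}.

\section{Setup, notation, and assumptions}

Let $G$ be a DAG on a set $V$ of $n$ variables. We write $\Pa(i)$ and $\Ch(i)$ for the parents and children of $i$, and $\De(S)$ for $S$ together with its descendants. Each variable $i$ has a finite nonempty set $\cX_i$ of \emph{realizations}. An \emph{assignment} $s$ gives a realization $s_i$ to each variable in a set $S$. We use matching lowercase and uppercase letters for an assignment and its domain. A \emph{value function} is a real function $u$ on assignments with $u(\emptyset)=0$. It is defined on all assignments unless we say otherwise. Conditional value is $u(a\mid c):=u(a,c)-u(c)$.

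\begin{definition}[Global v-CMC; \citealp{V26}]
For disjoint $A,B,C\subseteq V$, write $A\indep_u B\mid C$ if $u(a\mid b,c)=u(a\mid c)$ for all $a,b,c$. The sets $A$ and $B$ are \emph{$v$-separated} by $C$ if they are $d$-separated by $C$ once all arrows of $G$ are reversed. The function $u$ obeys the \emph{global v-CMC} if $A\indep_u B\mid C$ in every such case.
\end{definition}

We use the moralization criterion for $d$-separation \citep{L90}. With arrows reversed, and with $F_i:=\{i\}\cup\Ch(i)$, it reads as follows.

\begin{lemma}[Moralization]\label{lem:moral}
Let $Z=\De(A\cup B\cup C)$. Then $A$ and $B$ are $v$-separated by $C$ iff $Z\setminus C$ splits into disjoint sets $W_A\supseteq A$ and $W_B\supseteq B$ such that no $F_i$ with $i\in Z$ meets both.
\end{lemma}

A \emph{noise pattern} $\cL$ is a family of nonempty subsets of $V$. Each member lists the variables that read one source of noise. The empty family gives deterministic systems, the family of singletons gives causally sufficient systems, and $\cL=\{V\}$ allows arbitrary confounding.

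\begin{definition}[Structural value model]\label{def:model}
A \emph{structural value model} on $(G,\cL)$ consists of:
\begin{enumerate}
\item finite sets $\Omega_i$ of \emph{states}, independent finite-valued noises $\varepsilon_L$ for $L\in\cL$, and mechanisms $\omega_i=f_i(\omega_{\Pa(i)},(\varepsilon_L)_{L\ni i})$;
\item a nonempty \emph{menu} $\Omega_i(x)\subseteq\Omega_i$ for each $i$ and each $x\in\cX_i$;
\item a utility $U=\sum_i r_i(\omega_i)+\sum_{i\to j}r_{ij}(\omega_i,\omega_j)$, in which each \emph{link reward} $r_{ij}(\omega_i,\cdot)$ is constant on each menu of $j$.
\end{enumerate}
An intervention $do(\omega_S)$ is \emph{admissible} for $s$ if $\omega_i\in\Omega_i(s_i)$ for all $i\in S$. The value function of the model is
\begin{equation}\label{eq:value}
u(s)=\max_{\omega_S\text{ admissible for }s}\E[U\mid do(\omega_S)]-\E[U].
\end{equation}
\end{definition}

A menu lists the ways of bringing about a realization. ``Give the antibiotic,'' for example, leaves the dose open. This is the familiar idea of multiple versions of a treatment \citep{SS04,VH13}, with the agent choosing the version. A link reward lets the worth of a cause depend on which realization of its effect is brought about, though not on how.

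Two special cases are standard. If every menu is a single state, the restriction on link rewards is vacuous and (\ref{eq:value}) is the expected utility of causal decision theory. If every menu is all of $\Omega_i$, then (\ref{eq:value}) is the value of controlling the variables in $S$.

\section{Statement and explanation of the representation theorem}

Vassend decomposes value over child-closed sets. We need a decomposition over all sets. For $S\subseteq V$, let $G_S$ be the graph on $\De(S)$ that keeps the edges $i\to j$ of $G$ with $i\in\De(S)$ and $j\notin S$. It is the part of the intervened graph that an intervention on $S$ can affect.

\begin{definition}[Block]
A \emph{block} of $S$ is a pair $(K,D)$, where $D$ is a connected component of $G_S$ and $K=D\cap S$. Its \emph{boundary} is $\partial D:=\Ch(D)\setminus D$. Its \emph{block edges} are the edges of $G$ from $D$ into $D\setminus K$.
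\end{definition}

The block edges connect $D$, and $\partial D\subseteq S$. Each node of $D\setminus K$ has a parent in $D$, and its parents outside $D$ lie outside $\De(S)$. The same pair may be a block of many sets.

\begin{theorem}[Structural representation]\label{thm:rep}
For every DAG $G$, noise pattern $\cL$, and value function $u$, the following are equivalent:
\begin{enumerate}
\item $u$ obeys the global v-CMC on $G$.
\item There are functions $q_{K,D}$ such that, for every assignment $s$,
\begin{equation}\label{eq:blocks}
u(s)=\sum_{(K,D)\text{ a block of }S}q_{K,D}(s_{K\cup\partial D}).
\end{equation}
\item $u$ is the value function of a structural value model on $(G,\cL)$.
\end{enumerate}
The model in (3) can be taken to be deterministic.
\end{theorem}

\begin{proof}[Proof sketch]
A $v$-separation splits the maximization in (\ref{eq:value}) into two unrelated problems, which gives (3)$\Rightarrow$(1). A chain rule from effects to causes gives (1)$\Rightarrow$(2). For (2)$\Rightarrow$(3), one fixed system must produce the right optimum for every assignment. We let each intervened variable announce a block, and let the mechanisms pass the announcements downstream. A system of transfers along the edges then makes the true announcement optimal. The complete proof is in Appendix~\ref{app:rep}.
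\end{proof}

When $S$ is child-closed, each block is a single variable whose boundary is its set of children, and we recover Vassend's decomposition. Two further points deserve mention.

First, the noise pattern plays no role. Hidden common causes do no harm to the v-CMC, whereas the model does require every reward to be attached to a node or edge of $G$. This explains why the right sufficiency assumption for value concerns common effects, as Vassend proposed.

Second, the representation is consistent with any causal beliefs. Take any structural causal model on $(G,\cL)$ with state spaces $\cX_i$. Run it alongside the model in (3), using the states $\cX_i\times\Omega_i$ and the menus $\{x\}\times\Omega_i(x)$. The first coordinates have the prescribed interventional distributions, and the value function is still $u$.

\section{The duality between conditioning and control}

Theorem~\ref{thm:rep} places no restriction on menus. We now turn to the interventions usually assumed in decision analysis and in causal bandits.

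\begin{definition}[Perfect model]
Suppose each $\cX_i$ consists of a symbol $*$ and possibly some \emph{names}. A structural value model is \emph{perfect}, with reward set $R\subseteq V$, if $\Omega_i(*)=\Omega_i$, the menu of each name is a single state, and $U=\sum_{i\in R}r_i(\omega_i)$.
\end{definition}

An assignment thus fixes some variables at named states and optimizes over others. Link rewards would add nothing, since they must be constant on $\Omega_j(*)$. We write $u(S)$ for the value of the assignment that gives $*$ to every member of $S$. The set functions obtained from perfect models with $R=V$ are the \emph{control functions} of $(G,\cL)$.

\begin{theorem}[Completeness for control]\label{thm:control}
Let $u$ be a function on the subsets of $V$ with $u(\emptyset)=0$. For every $\cL$, the function $u$ obeys the global v-CMC on $G$ iff $u(S)+\kappa|S|$ is a control function of $(G,\cL)$ for all sufficiently large $\kappa$. Consequently:
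\begin{enumerate}
\item the control functions span the space of set functions that obey the global v-CMC;
\item there is a control function whose value independencies are exactly the $v$-separations of $G$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:control}. In words, the v-CMC characterizes the value of control net of a flat fee for each controlled variable. The duality can now be taken literally. If a discrete distribution is Markov to the reversed graph, then its entropy function is a net value of control on $G$. The mutual information $I(A;B\mid C)$ becomes the amount by which control of $B$ lowers the value of controlling $A$, given control of $C$.

\section{An exact compatibility criterion}

Without fees, perfect interventions also obey inequalities, because an agent can use one intervention to imitate another. With several rewards, she can imitate different interventions for different rewards. We show that this accounts for every constraint.

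Let $\Up_i(s)$ be the set of nodes with a directed path to $i$ that contains no node of $S$. Let $\Dr_i(s)$, the \emph{drivers} of $i$, be the set of $z\in S$ with a directed path to $i$ that contains no other node of $S$. Paths of length zero count, so if $i\in S$, then $\Up_i(s)=\emptyset$ and $\Dr_i(s)=\{i\}$. The state of $i$ is determined by the states of its drivers and by the noises that meet $\Up_i(s)$.

Write $s\equiv_i s'$ if either $s=s'$, or $\Dr_i(s)=\Dr_i(s')$ and $s_z=s'_z\neq *$ for every $z$ in that set. In particular, $s\equiv_i s'$ when neither assignment can affect $i$.

\begin{definition}[Imitation and splicing]\label{def:splice}
An assignment $t$ \emph{can imitate} $s$ at $i$ if:
\begin{enumerate}
\item[(a)] $\Up_i(t)\cap S=\emptyset$;
\item[(b)] whenever $z\in\Dr_i(t)$ and $t_z$ is a name, $z\in S$ and $s_z=t_z$;
\item[(c)] no $L\in\cL$ meets both $\Up_i(t)$ and $\bigcup_{z\in\Dr_i(t)}\Up_z(s)$.
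\end{enumerate}
Given a set $\cF$ of assignments, a \emph{splice} for $t$ is a family $(s^i)_{i\in R}$ in $\cF$ such that $t$ can imitate $s^i$ at $i$ for each $i$, and $s^i\equiv_z s^j$ whenever $z\in\Dr_i(t)\cap\Dr_j(t)$.
\end{definition}

The idea is to simulate $s$ and set the drivers of $i$ to their simulated states. Condition (a) says that the mechanisms between these drivers and $i$ also operate under $s$. Condition (b) says that the simulated states are admissible. Condition (c) says that no noise reaches $i$ both through the simulation and through the real system. In a splice, rewards that share a driver must ask the same thing of it.

\begin{theorem}[Exact compatibility]\label{thm:lp}
Let $G$, $\cL$, and $R$ be arbitrary, and let $\cF$ be any set of assignments that contains the empty one. A function $u:\cF\to\mathbb R$ with $u(\emptyset)=0$ agrees on $\cF$ with the value function of a perfect model iff there are numbers $\rho_i(s)$, for $i\in R$ and $s\in\cF$, such that
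\begin{align}
u(s)&=\sum_{i\in R}\rho_i(s) &&\text{for all } s\in\cF,\label{eq:lp1}\\
\rho_i(s)&=\rho_i(s') &&\text{whenever } s\equiv_i s',\label{eq:lp2}\\
u(t)&\geq\sum_{i\in R}\rho_i(s^i) &&\text{for all } t\in\cF \text{ and all splices } (s^i) \text{ for } t.\label{eq:lp3}
\end{align}
In particular, the compatible functions form a rational polyhedral cone.
\end{theorem}

\begin{proof}[Proof sketch]
For necessity, $\rho_i(s)$ is the expected gain at $i$ under an optimal intervention for $s$, and a splice describes a randomized intervention admissible for $t$. For sufficiency, we adapt the term models of logic: each mechanism outputs a complete record of its inputs. A reward variable pays $\rho_i(s)$ for a record that could have arisen under $s$, and charges a large penalty otherwise. An intervention may forge records, but the forgeries that are never detected are splices. The complete proof is in Appendix~\ref{app:lp}.
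\end{proof}

Since $\cF$ is arbitrary, the theorem covers budgets and variables that cannot be manipulated. It also covers any additively decomposed utility: add a childless reward variable for each term, and let no member of $\cF$ assign it. Note that (c) depends only on which pairs of variables share a noise. Thus values cannot distinguish one hidden cause of three variables from three hidden causes of pairs.

\section{Implications and applications}

\subsection{Bellman-optimal values}

The interventions in (\ref{eq:value}) are chosen in advance. In a sequential problem, the agent follows a fixed topological order and picks the state of each $z\in S$ from its menu after seeing the states of all earlier variables.

\begin{corollary}[Sequential control]\label{cor:bellman}
If every member of $\cL$ is a singleton, Theorem~\ref{thm:rep} remains true when the maximum in (\ref{eq:value}) ranges over sequential policies.
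\end{corollary}

The proof is in Appendix~\ref{app:control}. Vassend obtains a Bellman-type recursion from the v-CMC. The corollary shows that Bellman optimality in an unconfounded system yields the v-CMC in turn, and yields every function that obeys it.

\subsection{When the v-CMC and monotonicity suffice}

On polytrees, the auxiliary numbers in Theorem~\ref{thm:lp} can be eliminated.

\begin{theorem}[Polytrees]\label{thm:tree}
Suppose that the skeleton of $G$ is a forest and every member of $\cL$ is a singleton. A set function $u$ with $u(\emptyset)=0$ is a control function iff it obeys the global v-CMC and $u(S)\leq u(T)$ whenever $S\subseteq T$.
\end{theorem}

The proof is in Appendix~\ref{app:tree}. Appendix~\ref{app:example} gives a DAG on six variables where these two conditions are not enough.

\subsection{Reasoning about optimal interventions}

By Farkas' lemma, every valid linear inequality among optimal values is a combination of (\ref{eq:lp1})--(\ref{eq:lp3}) and $u(\emptyset)=0$. Splicing is therefore a complete proof system. With one reward, a splice is a single imitation, and we obtain order relations of the kind used by \citet{LB18}. With several rewards, valid inequalities still have short proofs, though these can be hard to find.

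\begin{theorem}[Complexity]\label{thm:np}
Given $G$, $\cL$, $R$, and a list of assignments $s$ with rational coefficients $c_s$, it is NP-complete to decide whether $\sum_s c_su(s)\geq0$ holds in every perfect model.
\end{theorem}

The proof is in Appendix~\ref{app:np}.

\section{Conclusion}

We have shown that the v-CMC is exactly the constraint that causal structure places on an agent with local rewards who values an outcome by the best way of bringing it about. If her interventions are perfect, the complete list of constraints is given by splicing.

Two assumptions would be natural to weaken. Our converse constructions choose their own state spaces, which can be large, and bounding these would add constraints. Also, Theorem~\ref{thm:lp} treats interventions chosen in advance. An exact criterion for agents who observe some variables before acting would bring the value of information and the value of control into one theory.

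\appendix

\section{Some notes on scope}

First, it matters that (\ref{eq:value}) intervenes. Suppose we use Jeffrey's desirability $u(s)=\E[U\mid s]-\E[U]$ instead, on the graph $X\leftarrow Z\to Y$ with $X$ and $Y$ binary, correlated, and of full joint support. The v-CMC requires $u(x,y)=u(x)+u(y)$. Averaging over $y$ given $x$ yields $\sum_yP(y\mid x)u(y)=0$ for both $x$. The matrix $P(y\mid x)$ is invertible, so $u(y)=0$, and likewise $u(x)=0$. Such an agent obeys the v-CMC only if she is indifferent to news about $X$ and $Y$.

Second, the restriction on link rewards cannot be dropped. On a binary chain $1\to2\to3$, let $U=\mathbf 1[\omega_1=\omega_2]+\mathbf 1[\omega_2=\omega_3]$. Maximizing over $\omega_2$ gives $1+\mathbf 1[\omega_1=\omega_3]$, which is not additive in $\omega_1$ and $\omega_3$. The first term of $U$ acts as an omitted common effect of variables $1$ and $2$.

Third, Theorem~\ref{thm:rep} asserts that a representation exists. It does not say that the representation is unique. None of our results uses Vassend's conditional consistency axiom, since we work with the global v-CMC throughout.

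\section{Proof of the representation theorem}\label{app:rep}

\subsection*{Model $\rightarrow$ Global}

Let $C$ $v$-separate $A$ from $B$, and take $Z,W_A,W_B$ from Lemma~\ref{lem:moral}. Put
\[
V_0=V\setminus Z,\qquad V_B=\{i\in Z: F_i\cap W_B\neq\emptyset\},\qquad V_A=Z\setminus V_B.
\]
If $i\in Z$ and $F_i$ meets $W_A$, then $i\in V_A$. Hence $V_A$ contains $W_A$ and all parents of $W_A$ that lie in $Z$. The same holds for $V_B$ and $W_B$. So every edge between $V_A$ and $V_B$ points into $C$. Also, no edge goes from $Z$ to $V_0$.

Fix $a,b,c$, and consider interventions admissible for one of $c$, $(a,c)$, $(b,c)$, and $(a,b,c)$. For $j\in C$ we always have $\omega_j\in\Omega_j(c_j)$. So $r_{ij}$ reduces to a function of $\omega_i$, the same in all four cases. Thus there are fixed functions $U_A,U_B$ such that, under all these interventions,
\begin{equation}\label{eq:split}
U=U_A(\omega_{V_A\cup V_0})+U_B(\omega_{V_B\cup V_0}).
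\end{equation}
Every parent of a node in $(V_A\cup V_0)\setminus C$ lies in $V_A\cup V_0$. Hence $\E U_A$ depends only on the part of the intervention that lies in $V_A$, and similarly for $\E U_B$. These two parts can be chosen separately. The maximum of $\E U$ is therefore $\alpha+\beta$, where $\alpha$ depends only on whether $a$ is included and $\beta$ only on whether $b$ is included. It follows that $u(a,b,c)+u(c)=u(a,c)+u(b,c)$. \qed

\subsection*{Global $\rightarrow$ Block decomposition}

Fix a topological order $<$. Let $z\in S$ belong to the block $(K,D)$ of $S$, and put
\[
C_z=\{j\in K\cup\partial D:j>z\},\qquad B=\{j\in S:j>z\}\setminus C_z.
\]
We claim that $C_z$ $v$-separates $z$ from $B$. Let $Z=\De(\{z\}\cup B\cup C_z)$. Then $Z\subseteq\De(S)$, and $z$ is the least element of $Z$. Put
\[
W_A=\{z\}\cup\bigl(Z\cap(D\setminus K)\bigr),\qquad W_B=Z\setminus(W_A\cup C_z).
\]
Since $D\setminus K$ is disjoint from $S$, we have $W_A\cap C_z=\emptyset$ and $B\subseteq W_B$.

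Suppose $i\in Z$ and $F_i$ meets $W_A$. Since $z$ has no parent in $Z$, either $i\in W_A$ or $i$ is a parent of a node in $D\setminus K$. In both cases $i\in D$. Hence
\[
F_i\subseteq Z\cap(D\cup\partial D)\subseteq W_A\cup C_z,
\]
and the claim follows from Lemma~\ref{lem:moral}.

Let $s_{>z}$ be the restriction of $s$ to the variables after $z$. Telescoping and then applying the claim gives
\[
u(s)=\sum_{z\in S}u(s_z\mid s_{>z})=\sum_{z\in S}u(s_z\mid s_{C_z}).
\]
The set $C_z$ depends only on $z$ and $(K,D)$. So (\ref{eq:blocks}) holds with $q_{K,D}(y)=\sum_{z\in K}u(y_z\mid y_{C_z})$. \qed

\subsection*{Block decomposition $\rightarrow$ Model}

\paragraph{States and menus.}
A \emph{plan} is a triple $\pi=(K,D,y)$, where $(K,D)$ is a block of some set and $y$ is an assignment to $K\cup\partial D$. The states of $i$ are an idle state $\circ$, an error state $\bot$, and the plans with $i\in D$. The menu $\Omega_i(x)$ consists of the plans with $i\in K$ and $y_i=x$. The menus of $i$ are disjoint. They are nonempty because $(\{i\},\{i\})$ is a block of $V$.

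\paragraph{Mechanisms.}
The mechanism of $j$ ignores the noise and outputs:
\begin{itemize}
\item $\circ$, if all parents of $j$ are idle (in particular, if it has none);
\item $\pi=(K,D,y)$, if $j\in D\setminus K$, all its parents in $D$ have state $\pi$, and all its other parents are idle;
\item $\bot$ otherwise.
\end{itemize}
This is well defined, since a node of $D\setminus K$ has a parent in $D$.

\paragraph{Rewards.}
Let $Q$ be the largest absolute value of any $q_{K,D}(y)$, so that $|u|\leq nQ$. Choose $\lambda>2nQ$ and $M>2nQ+\lambda n^2$. Let $\delta_\pi(i)$ be the number of block edges of $\pi$ that enter $i$, minus the number that leave $i$. Set
\[
r_i(\circ)=0,\qquad r_i(\bot)=-M,\qquad r_i(\pi)=\frac{q_{K,D}(y)}{|D|}+\lambda\,\delta_\pi(i).
\]
Set $r_{ij}=-M$ if $\omega_i=(K,D,y)$, $j\in\partial D$, and $\omega_j$ lies in the menu of a realization other than $y_j$. Otherwise set $r_{ij}=0$. This is constant on each menu of $j$. With no intervention every node is idle, so $\E[U]=0$.

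\paragraph{The value $u(s)$ is attained.}
The \emph{honest} intervention for $s$ sets each $z\in S$ to the plan $(K,D,s_{K\cup\partial D})$, where $(K,D)$ is the block of $z$. It is admissible. By induction along a topological order, every node of $D$ then holds this plan, and the nodes outside $\De(S)$ are idle. No penalty $-M$ is incurred, and $\delta_\pi$ sums to zero over $D$. So $U=u(s)$ by (\ref{eq:blocks}).

\paragraph{No admissible intervention does better.}
If a penalty is incurred, then $U\leq nQ+\lambda n^2-M<u(s)$. Suppose none is. The nodes outside $\De(S)$ are idle. By induction, every node in $\De(S)$ holds a plan, and the mechanisms force the two ends of each edge of $G_S$ to hold the same plan. So each block $(K',D')$ of $S$ holds a single plan $\pi=(K,D,y)$. Admissibility gives $K'\subseteq K$, and the mechanisms give $D'\setminus K'\subseteq D\setminus K$.

Let $i\to j$ be a block edge of $\pi$ with $j\in D'$. Then $j\notin K$, so $j\notin K'$, and $j$ follows its mechanism. Thus $i$ holds $\pi$. It follows that $i\in\De(S)$, and hence $i\in D'$. So no block edge of $\pi$ enters $D'$ from outside, and
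\[
\sum_{i\in D'}\delta_\pi(i)=-\#\{\text{block edges of $\pi$ that leave } D'\}.
\]
The block edges connect $D$, so this sum is at most $-1$ unless $D'=D$. If $D'\neq D$ for some block, then $U\leq nQ-\lambda<u(s)$.

In the remaining case every block has $D'=D$, and therefore $K'=K$. The assignment $y$ agrees with $s$ on $K$ by admissibility. It agrees with $s$ on $\partial D\subseteq S$ because no link penalty is incurred. So the intervention is the honest one. \qed

\section{Proofs for perfect and sequential control}\label{app:control}

\begin{proof}[Proof of Theorem~\ref{thm:control}]
The function $|S|$ satisfies every value independence. So the ``if'' direction follows from Theorem~\ref{thm:rep}.

For the converse, apply the preceding construction with one realization for each variable. All link rewards then vanish. Let $\kappa>\max U-\min U$. Add $\kappa$ to $r_i$ on the menu of $i$, and then enlarge that menu to all of $\Omega_i$. A mechanism never outputs a state in the old menu. So an intervention on $S$ collects the bonus $\kappa|S|$ if it was admissible before, and at most $\kappa(|S|-1)$ if it was not. The new optimum is therefore $u(S)+\kappa|S|$.

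Applying this to $u$ and to $0$ expresses $u$ as a difference of control functions, which gives (1). For (2), take a discrete distribution whose conditional independencies are exactly the $d$-separations of the reversed graph; one exists by \citet{M95}. Let $u(S)$ be the entropy of the variables in $S$. Then $u(A\mid C)-u(A\mid B,C)=I(A;B\mid C)$, which vanishes exactly at the $v$-separations of $G$. Adding $\kappa|S|$ does not change this.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bellman}]
In a deterministic model, sequential policies do no better than fixed interventions. So only the implication from the model to the global v-CMC needs a new proof.

Start from (\ref{eq:split}) and eliminate the variables by backward induction. An intervened variable is maximized out. Any other variable is averaged out, and its law given the past depends only on its parents, because its noise is private. We claim that the continuation value always has the form $J_A+J_B$. Here $J_A$ depends only on states in $V_A\cup V_0$ and on whether $a$ is included, and symmetrically for $J_B$.

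Eliminating a variable of $V_A$ changes only $J_A$. If it is averaged out, then it is not in $C$, so its parents lie in $V_A\cup V_0$. The case of $V_B$ is symmetric. A variable of $V_0$ has its parents in $V_0$, and is averaged out of $J_A$ and $J_B$ separately. This proves the claim. At the end we obtain the same form $\alpha+\beta$ as before.
\end{proof}

\section{Proof of the compatibility theorem}\label{app:lp}

Suppose that, in a perfect model, one admissible intervention has been selected for each $s\in\cF$. Let $\omega^s(e)$ be the resulting states when the noises take the values $e$.

\begin{lemma}[Simulation]\label{lem:sim}
\emph{(i)} If $s\equiv_i s'$, then $\omega_i^s(e)=\omega_i^{s'}(e)$ for all $e$.

\emph{(ii)} Suppose $t$ can imitate $s$ at $i$, and an intervention on $T$ sets each $z\in\Dr_i(t)$ to $\omega_z^s(e')$. Then, under noise $e$, the state of $i$ is $\omega_i^s(e'')$, where $e''_L=e_L$ if $L$ meets $\Up_i(t)$, and $e''_L=e'_L$ otherwise.
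\end{lemma}

\begin{proof}
The set $\Up_i(s)$ consists of the nodes with a directed path to $i$ that avoids $\Dr_i(s)$. The parents of these nodes lie in $\Up_i(s)\cup\Dr_i(s)$. So two interventions with the same drivers of $i$, set to the same states, give $i$ the same state. This proves (i).

For (ii), the state $\omega^s_z$ depends only on the noises that meet $\Up_z(s)$. By condition (c), $\omega_z^s(e')=\omega_z^s(e'')$ for all $z\in\Dr_i(t)$. By condition (a), the nodes of $\Up_i(t)$ follow their mechanisms under both interventions. They read the same noise values from $e$ and from $e''$. Induction along a topological order shows that their states agree with $\omega^s(e'')$.
\end{proof}

\paragraph{Necessity.}
Select an optimal intervention for each $s\in\cF$, and put
\[
\rho_i(s)=\E\, r_i(\omega^s_i(\varepsilon))-\E\, r_i(\omega_i^{\emptyset}(\varepsilon)).
\]
Then (\ref{eq:lp1}) holds by definition, and (\ref{eq:lp2}) holds by Lemma~\ref{lem:sim}(i).

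Let $(s^i)$ be a splice for $t$, and draw an independent copy $\varepsilon'$ of the noise. For each $i\in R$, set every $z\in\Dr_i(t)$ to $\omega_z^{s^i}(\varepsilon')$. Set the remaining members of $T$ to arbitrary admissible states. These instructions are consistent by Lemma~\ref{lem:sim}(i) and the definition of a splice. They are admissible by condition (b).

By Lemma~\ref{lem:sim}(ii), the state of $i$ is $\omega_i^{s^i}(\varepsilon'')$, where $\varepsilon''$ takes some coordinates from $\varepsilon$ and the rest from $\varepsilon'$. Since the noises are independent, $\varepsilon''$ has the law of $\varepsilon$. The expected gain of this randomized intervention is therefore $\sum_i\rho_i(s^i)$. It is an average of gains of admissible interventions, so it is at most $u(t)$. This proves (\ref{eq:lp3}).

\paragraph{The record model.}
Let each $\varepsilon_L$ be a fair bit. Define $\Omega_i$, along a topological order, as the disjoint union of:
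\begin{itemize}
\item the names of $i$, each of which is its own menu;
\item one \emph{seed} $\sigma_s$ for each $s\in\cF$;
\item the \emph{records}, that is, all tuples $(\omega_{\Pa(i)},(e_L)_{L\ni i})$.
\end{itemize}
Each mechanism outputs the record of its inputs. For $s\in\cF$, select the intervention that sets $z$ to $s_z$ if this is a name, and to $\sigma_s$ if $s_z=*$. Call a state of $i$ \emph{genuine} if it equals $\omega_i^s(e)$ for some $s\in\cF$ and some $e$.

\begin{lemma}[Records]\label{lem:rec}
\emph{(i)} If $\omega_i^s(e)=\omega_i^{s'}(e')$, then $s\equiv_i s'$.

\emph{(ii)} Suppose an intervention admissible for $t$ leaves every $i\in R$ in a genuine state for all values of the noise. Then there is a splice $(s^i)$ for $t$ such that the state of each $i\in R$ always has the form $\omega_i^{s^i}(e'')$.
\end{lemma}

\begin{proof}
Unpacking the nested records in $\omega_i^s(e)$ reveals $\Dr_i(s)$ and the states of these drivers, since they are the points where a name or seed appears. If one of these states is a seed, it determines $s$. Otherwise they are the names given by $s$. This proves (i). Note also that $\omega_i^s(e)$ contains a bit for $L$ exactly when $L$ meets $\Up_i(s)$, and that all its bits for $L$ equal $e_L$.

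For (ii), let $\omega(e)$ denote the states under the given intervention, and fix noise values $e^0$. For each $i\in R$, choose $s^i$ and $e^i$ with $\omega_i(e^0)=\omega_i^{s^i}(e^i)$. Suppose the equality $\omega_j(e^0)=\omega_j^{s^i}(e^i)$ holds at some $j\in\Up_i(t)$. This state is a record, so $j\notin S^i$, and the equality also holds at the parents of $j$. Working back from $i$, we obtain condition (a), and we find that
\begin{equation}\label{eq:forged}
\text{the intervention sets each } z\in\Dr_i(t) \text{ to } \omega_z^{s^i}(e^i).
\end{equation}
If $t_z$ is a name, then $\omega_z^{s^i}(e^i)$ is that name, which gives (b). If $z$ drives both $i$ and $j$, then (\ref{eq:forged}) and (i) give $s^i\equiv_z s^j$.

Suppose (c) fails, so that some $L$ meets both $\Up_i(t)$ and $\Up_z(s^i)$ for a driver $z$ of $i$. For every $e$, the state $\omega_i(e)$ contains the actual bit $e_L$. It also contains the fixed state of $z$, and hence the fixed bit $e^i_L$. When $e_L\neq e_L^i$, it contains two different bits for $L$ and is not genuine. This is a contradiction. So $(s^i)$ is a splice, and the last assertion follows from (\ref{eq:forged}) and Lemma~\ref{lem:sim}(ii).
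\end{proof}

\paragraph{Sufficiency.}
Let $\rho$ satisfy (\ref{eq:lp1})--(\ref{eq:lp3}), let $Q$ bound all $|\rho_i(s)|$, and choose $M>2^{|\cL|+1}nQ$. For $i\in R$, put $r_i(\omega_i^s(e))=\rho_i(s)$, and put $r_i=-M$ on all other states. This is well defined by Lemma~\ref{lem:rec}(i) and (\ref{eq:lp2}).

Let $t\in\cF$. The selected intervention for $t$ yields $U=u(t)$ by (\ref{eq:lp1}). In particular, $\E[U]=u(\emptyset)=0$. Now take any intervention admissible for $t$. If it can leave a reward variable in a state that is not genuine, it does so with probability at least $2^{-|\cL|}$. Its expected utility is then at most
\[
nQ-2^{-|\cL|}M<-nQ\leq u(t).
\]
Otherwise Lemma~\ref{lem:rec}(ii) gives $U=\sum_i\rho_i(s^i)$ for a splice $(s^i)$, and this is at most $u(t)$ by (\ref{eq:lp3}). So the value of $t$ is $u(t)$.

Finally, the compatible functions are the projection of a cone defined by finitely many rational linear constraints, so they form a rational polyhedral cone. \qed

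\section{Proof of the polytree theorem}\label{app:tree}

\paragraph{Necessity.}
Theorem~\ref{thm:rep} gives the v-CMC. Let $S\subseteq T$. We claim that $T$ can imitate $S$ at every $i$. Conditions (a) and (b) are immediate. If (c) failed, some node would have one directed path to $i$ that avoids $T$ and another that passes through a driver in $T$. This is impossible in a forest. So $u(T)\geq u(S)$ by Theorem~\ref{thm:lp}.

\paragraph{Blocks in a forest.}
For sufficiency, take the decomposition (\ref{eq:blocks}). For a nonempty connected set $D\subseteq V$, let $K(D)$ be the set of its nodes with no parent in $D$. In a forest, the block edges of a block $(K,D)$ are all the edges inside $D$, so $K=K(D)$. We may therefore identify a block with $D$ and write $q(D)$.

No directed path leaves a connected set $D$ and returns to it. So for $W\subseteq D$, the blocks of $W\cup\partial D$ are the blocks of $\partial D$ together with blocks inside $D$. Hence
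\[
g_D(W):=u(W\cup\partial D)-u(\partial D)=\sum_{\substack{D'\subseteq D\\ D'\text{ a block of }W\cup\partial D}}q(D').
\]
The function $g_D$ is monotone. For $W=K(D)$, the only block inside $D$ is $D$ itself. So every connected set is a block, and $g_D(K(D))=q(D)$.

Call a connected set $D'\subseteq D$ \emph{full in $D$} if, for each $j\in D'$, the set $\Pa(j)\cap D$ is either contained in $D'$ or disjoint from it. Singletons are full in $D$, and so is $D$. Suppose full sets $D_1,\ldots,D_k$ partition $D$, and let $W=\bigcup_l K(D_l)\supseteq K(D)$. An edge inside $D$ points into $W$ exactly when it joins two different parts. So the parts are the blocks of $W\cup\partial D$ inside $D$, and
\begin{equation}\label{eq:partition}
q(D)\leq g_D(W)=\sum_l q(D_l).
\end{equation}

\paragraph{Dividing the value of a block.}
We construct numbers $\rho^D_i$ such that
\begin{equation}\label{eq:core}
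\sum_{i\in D}\rho_i^D=q(D),\qquad \sum_{i\in D'}\rho^D_i\leq q(D')\quad\text{for all $D'$ full in $D$}.
\end{equation}
The construction is the one used for cooperative games on trees \citep{D04}. Root the undirected tree $D$ at any node. Let $m(v)$ be the least value of $\sum_l q(D_l)$ over partitions of the branch rooted at $v$ into sets full in $D$. Put $\rho_v^D=m(v)-\sum_w m(w)$, where $w$ ranges over the nodes immediately below $v$.

The sum over $D$ telescopes to $m(\text{root})$, which equals $q(D)$ by (\ref{eq:partition}). Let $D'$ be full, with top node $v$. The sum over $D'$ telescopes to $m(v)-\sum_w m(w)$, where $w$ now ranges over the nodes outside $D'$ immediately below it. Joining $D'$ to optimal partitions of their branches shows that this is at most $q(D')$.

\paragraph{The model.}
Use the states and mechanisms of Appendix~\ref{app:rep}, with connected sets as plans and all states on every menu. Put $r_i(\circ)=0$, $r_i(D)=\rho_i^D$, and $r_i(\bot)=-M$, with $M$ so large that an error is never optimal. The honest intervention on $T$ yields $u(T)$ by (\ref{eq:core}).

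Consider any intervention on $T$ that causes no error. The nodes outside $\De(T)$ are idle. Fix a block $D$ of $T$, and let $W$ consist of the members of $K(D)$ that are not set to $\circ$. The nodes of $D$ that are not idle are those in $\De(W)$. They split into the blocks $D'\subseteq D$ of $W\cup\partial D$, and each such $D'$ holds a single plan $\hat D\supseteq D'$.

If a node of $D'$ has a parent in $D'$, then it follows its mechanism. All its parents in $\hat D$ therefore hold $\hat D$, and so lie in $D'$. Thus $D'$ is full in $\hat D$. By (\ref{eq:core}), the total reward in $D$ is at most
\[
\sum_{D'}q(D')=g_D(W)\leq g_D(K(D))=q(D).
\]
Summing over the blocks of $T$ gives $U\leq u(T)$. \qed

\section{Proof of the complexity theorem}\label{app:np}

\paragraph{Membership.}
Let $\cF$ consist of the listed assignments and the empty one. Use (\ref{eq:lp1}) to express $u$ in terms of $\rho$. By Theorem~\ref{thm:lp}, the given inequality is valid iff it follows from $u(\emptyset)=0$, (\ref{eq:lp2}), and (\ref{eq:lp3}). There are $|R||\cF|$ unknowns. By Farkas' lemma and Carath\'eodory's theorem, at most $|R||\cF|$ instances of (\ref{eq:lp3}) are needed. These splices form a certificate. Each can be checked by graph search, and the implication can then be checked by linear programming.

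\paragraph{Hardness.}
We reduce from 3-colorability. Given a graph $H$, create a parentless variable with names $1,2,3$ for each vertex. For each edge $h$, create a reward variable with one name $0$, whose parents are the ends of $h$. Let $\cL=\emptyset$. Let $t$ give $*$ to all vertex variables, and let $o$ give $0$ to all reward variables. Let $s_{h\alpha\beta}$ give $\alpha$ and $\beta$ to the ends of $h$, and $0$ to all reward variables other than $h$. Consider
\begin{equation}\label{eq:color}
u(t)\geq u(o)+\frac16\sum_h\sum_{\alpha\neq\beta}\bigl(u(s_{h\alpha\beta})-u(o)\bigr).
\end{equation}
The right side equals $\frac16\sum_h\sum_{\alpha\neq\beta}r_h(f_h(\alpha,\beta))-\E[U]$. If $H$ has a proper coloring, this is the average gain of the six interventions obtained by permuting its colors. So (\ref{eq:color}) is valid. If $H$ has none, give the vertex variables the states $1,2,3$, with default $1$. Let each reward variable take the value $1$ if its parents differ and $0$ otherwise, and let it pay that value. The right side is then the number of edges of $H$, and the left side is smaller. \qed

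\section{A worked example of a constraint beyond the v-CMC}\label{app:example}

Take three causes and three effects $1,2,3$, with each pair of causes jointly producing one effect. Let $S$ be the set of causes. We claim that every control function, under any noise pattern, satisfies
\begin{equation}\label{eq:triangle}
u(V\setminus\{1\})+u(V\setminus\{2\})+u(V\setminus\{3\})\geq u(V)+2u(S).
\end{equation}
That is, the three losses from giving up control of one effect sum to at most twice the loss from giving up control of all three.

For the control set $V\setminus\{k\}$, imitate $S$ at the effect $k$, at its two causes, and at the effect $k+1$ (counted cyclically). Imitate $V$ at the other two variables. This is a splice. Indeed, the only uncontrolled variable is $k$, and its drivers lie in $S$, so (a)--(c) hold. The only shared drivers are the two causes of $k$, which also imitate $S$. Across the three splices, each variable imitates $S$ twice and $V$ once. Adding the three instances of (\ref{eq:lp3}) gives (\ref{eq:triangle}).

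Now suppose an agent reports
\[
u(T)=|T\cap S|-\mathbf 1[\text{some effect outside $T$ has both its causes in $T$}].
\]
This function is monotone. Adding a cause gains $1$ and loses at most $1$, and adding an effect loses nothing. It also has the form (\ref{eq:blocks}): give a block with $0$, $1$, $2$, or $3$ causes the value $0$, $1$, $1$, or $2$, respectively. So it obeys the global v-CMC.

However, the left side of (\ref{eq:triangle}) is $2+2+2=6$, and the right side is $3+2\cdot2=7$. The report passes every $v$-separation test and never prefers less control to more. Yet it is not the value of perfect control in any causal system with this graph.

\begin{thebibliography}{99}

\bibitem[Afriat(1967)]{A67} S.~N. Afriat. The construction of utility functions from expenditure data. \emph{International Economic Review}, 8, 1967.

\bibitem[Bacchus and Grove(1995)]{BG95} F.~Bacchus and A.~Grove. Graphical models for preference and utility. \emph{UAI}, 1995.

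\bibitem[Bellot(2026)]{Be26} A.~Bellot. A graphical criterion for linear causal bounds. arXiv:2611.33950, 2026.

\bibitem[Bhatija et~al.(2025)]{B25} S.~Bhatija, P.-D. Zuercher, J.~Thumm, and T.~Bohn\'e. Multi-objective causal Bayesian optimization. \emph{ICML}, 2025.

\bibitem[Brafman and Engel(2010)]{BE10} R.~Brafman and Y.~Engel. Decomposed utility functions and graphical models for reasoning about preferences. \emph{AAAI}, 2010.

\bibitem[Demange(2004)]{D04} G.~Demange. On group stability in hierarchies and networks. \emph{Journal of Political Economy}, 112, 2004.

\bibitem[Druzdzel and Simon(1993)]{DS93} M.~Druzdzel and H.~Simon. Causality in Bayesian belief networks. \emph{UAI}, 1993.

\bibitem[Elahi et~al.(2026)]{EGK26} M.~Q. Elahi, M.~Ghasemi, and M.~Kocaoglu. Multi-objective causal bandits: Minimal intervention space and policy-level learning. arXiv:2611.19634, 2026.

\bibitem[Everitt et~al.(2021)]{E21} T.~Everitt, R.~Carey, E.~Langlois, P.~Ortega, and S.~Legg. Agent incentives: A causal perspective. \emph{AAAI}, 2021.

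\bibitem[Kalman(1960)]{K60} R.~E. Kalman. A new approach to linear filtering and prediction problems. \emph{Journal of Basic Engineering}, 82, 1960.

\bibitem[Lauritzen et~al.(1990)]{L90} S.~Lauritzen, A.~P. Dawid, B.~Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. \emph{Networks}, 20, 1990.

\bibitem[Lee and Bareinboim(2018)]{LB18} S.~Lee and E.~Bareinboim. Structural causal bandits: Where to intervene? \emph{NeurIPS}, 2018.

\bibitem[Lee and Bareinboim(2019)]{LB19} S.~Lee and E.~Bareinboim. Structural causal bandits with non-manipulable variables. \emph{AAAI}, 2019.

\bibitem[Mat\'u\v{s}(2007)]{M07} F.~Mat\'u\v{s}. Infinitely many information inequalities. \emph{ISIT}, 2007.

\bibitem[Meek(1995)]{M95} C.~Meek. Strong completeness and faithfulness in Bayesian networks. \emph{UAI}, 1995.

\bibitem[Navascu\'es and Wolfe(2020)]{NW20} M.~Navascu\'es and E.~Wolfe. The inflation technique completely solves the causal compatibility problem. \emph{Journal of Causal Inference}, 8, 2020.

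\bibitem[Park and Lee(2026)]{PL26} M.~W. Park and S.~Lee. Generalizing causal decision-making: Markov equivalence, transportability and counterfactuals. arXiv:2611.14066, 2026.

\bibitem[Pearl and Verma(1991)]{PV91} J.~Pearl and T.~Verma. A theory of inferred causation. \emph{KR}, 1991.

\bibitem[Spirtes and Scheines(2004)]{SS04} P.~Spirtes and R.~Scheines. Causal inference of ambiguous manipulations. \emph{Philosophy of Science}, 71, 2004.

\bibitem[Tian and Pearl(2002)]{TP02} J.~Tian and J.~Pearl. A general identification condition for causal effects. \emph{AAAI}, 2002.

\bibitem[Todorov(2008)]{T08} E.~Todorov. General duality between optimal control and estimation. \emph{IEEE CDC}, 2008.

\bibitem[VanderWeele and Hern\'an(2013)]{VH13} T.~VanderWeele and M.~Hern\'an. Causal inference under multiple versions of treatment. \emph{Journal of Causal Inference}, 1, 2013.

\bibitem[Vassend(2026)]{V26} O.~B. Vassend. A causal Markov condition for value. \emph{UAI}, 2026. arXiv:2607.16717.

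\end{thebibliography}

\end{document}
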